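# A Cut-Set Theorem for Distributed Partitioned Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed partitioned optimization, each node of a network holds a function of some blocks of variables, and the nodes minimize the sum. Communication is usually counted in rounds, during which all links are active. We ask how often each individual link has to be used. We consider smooth, strongly convex local functions with condition number $\kappa\ge2$ on a fixed, known, undirected network of $m$ nodes. For every such network and every assignment of blocks, we answer the question up to factors polylogarithmic in $m$. A cut that splits some block has a demand of order $1+\sqrt{\rho\kappa}$, where $\rho\le1/2$ is the largest minority fraction of a block's holders that it separates. Any link budgets that cover all demands are attained by a randomized first-order method, in expected messages per digit of accuracy. Conversely, in high dimension and at accuracy polynomially small in $m$, every randomized first-order algorithm must cover the demands, whatever its messages contain. For one common variable on a square grid, each link carries $\tilde O((1+\sqrt{\kappa/m})\ln\frac1\varepsilon)$ vectors, compared with $O(\sqrt{\kappa m}\ln\frac1\varepsilon)$ for accelerated gossip methods.

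**Keywords:** Distributed optimization, Partitioned optimization, Message complexity, Variance reduction, Lower bounds, Network design

## 1 Introduction

Distributed optimization is used in state estimation, resource allocation, sensor networks and machine learning, where the data belong to agents that can talk only to their neighbors. Often an agent's objective involves only a few blocks of the variable. Such problems are called partitioned (Mota et al., 2015; Notarnicola et al., 2018). Since messages are expensive, one wants to know how little communication suffices and where in the network it must take place.

Most of the theory counts rounds. Scaman et al. (2017) and Kovalev et al. (2020) solve smooth strongly convex problems in $O(\sqrt{\kappa\chi}\ln\frac1\varepsilon)$ rounds, where $\chi$ is the condition number of a gossip matrix. This is optimal in the worst case over networks. Chezhegov et al. (2022), whose paper is our starting point, reduce the communication in partitioned problems by giving every block its own subgraph and Laplacian. Yarmoshik et al. (2026) treat more general affine constraints.

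Other work counts individual messages. Accelerated gradient descent over a spanning tree sends $O(m\sqrt\kappa\ln\frac1\varepsilon)$ of them. On a star, randomized incremental methods need only $O((m+\sqrt{m\kappa})\ln\frac1\varepsilon)$ (Lan and Zhou, 2018). Token methods pass one iterate along a random walk (Johansson et al., 2009). Hendrikx (2023) accelerates them on the complete graph and handles other graphs through extra steps of the walk. In different models, Tyurin (2026) relates running time under bandwidth limits to minimum cuts, and Ghadiri et al. (2024) bound the bits that a partitioned problem requires on a shared blackboard.

Two questions remain. First, a round uses every link equally often, although a link may separate only a small part of a block's holders from the rest. It is unclear how much each link can save, and whether the savings on different links are compatible. Second, sampling saves a factor of up to $\sqrt m$ on a star, but on a general network the samples must be routed, which can cancel the gain.

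We settle both questions up to powers of $\ln m$. Each cut defines a two-party problem that forces a certain number of messages across it. We prove that **these two-party bounds are the only obstruction**: any link budgets that satisfy all of them can be met at once. In particular, when all nodes share one variable, the optimal total number of messages is

$$
\tilde\Theta\Big(\Big(m+\sqrt{\kappa/m}\,\min_T\sum_{e\in T}\sqrt{s_e}\Big)\ln\frac1\varepsilon\Big).
$$

Here $T$ ranges over spanning trees, and $s_e$ is the size of the smaller component of $T-e$. This is a concave-cost network design problem of the kind introduced by Gilbert (1967). To our knowledge, the characterization is new even in this case. Throughout, the network is known and algorithms may be randomized. The lower bounds require high dimension and $\varepsilon\le(3m)^{-12}$.

The main new ingredient is a token method on a tree, in which every edge runs at its own rate and every block has its own root. Nesting one accelerated method inside another normally loses a factor at each level of a hierarchy. In our method the losses add instead of multiplying. Its local gradient step comes from Lan and Zhou (2018). Updating control variates at random communication times is an idea of ProxSkip (Mishchenko et al., 2022), and the Poisson clocks follow Even et al. (2021). We pass from trees to networks by the argument of Räcke (2008). The lower bound adapts the chains of Arjevani and Shamir (2015) and Woodworth and Srebro (2016), and combines cuts as in Chattopadhyay et al. (2014).

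Section 2 describes the model and states the main theorem. Section 3 presents the token method, and Section 4 completes the proof for arbitrary networks. Section 5 applies the results to the cycle of cliques and to grids. Two longer proofs are in the Appendix.

### 1.1 Notation

The network is a connected simple graph $\mathcal G=(\mathcal V,\mathcal E)$ with $m\ge2$ nodes. For $S\subseteq\mathcal V$, the set $\partial S$ consists of the edges with exactly one end in $S$. For $b\in\mathbb R^{\mathcal E}$, we write $b(\partial S)=\sum_{e\in\partial S}b_e$. Norms without a subscript are Euclidean. The letter $C$ denotes absolute constants, and $\tilde O$, $\tilde\Theta$ hide only powers of $\ln m$.

## 2 Message complexity of partitioned optimization

### 2.1 The framework

The variable consists of blocks $x^\ell\in\mathbb R^{n_\ell}$, $\ell=1,\dots,n$. Node $i$ holds a function of the blocks indexed by $\mathcal N_i$, and the problem is

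$$
\min_x f(x),\qquad f(x)=\sum_{i=1}^m f_i\big(x^{[\mathcal N_i]}\big).
$$

The *holders* of block $\ell$ form the nonempty set $\mathcal V^\ell=\{i:\ell\in\mathcal N_i\}$. They need not induce a connected subgraph, and a node may hold no block. Each $f_i$ is $L$-smooth and $\mu$-strongly convex in its own variables, and $\kappa=L/\mu\ge2$.

Subtract $\frac\mu2\|\cdot\|^2$ from each $f_i$, and take $\sqrt{\mu|\mathcal V^\ell|}\,x^\ell$ as the new block $\ell$. In these variables, which we use from now on,

$$
f(x)=\tfrac12\|x\|^2+\sum_{i=1}^m h_i\big(x^{[\mathcal N_i]}\big).
$$

The assumptions say that $h_i$ and $\frac12\sum_{\ell\in\mathcal N_i}w_{i\ell}\|x^\ell\|^2-h_i$ are convex, where $w_{i\ell}=(\kappa-1)/|\mathcal V^\ell|$. We put

$$
w_\ell(S)=\sum_{i\in S\cap\mathcal V^\ell}w_{i\ell},\qquad \bar w_i=\max_{\ell\in\mathcal N_i}w_{i\ell},
$$

with $\bar w_i=0$ if $\mathcal N_i$ is empty.

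**Algorithms.** All nodes know $\mathcal G$, the sets $\mathcal N_i$, $L$ and $\mu$, and they share a random seed. Time is divided into slots. In a slot, a node may query the value and gradient of its function at any point, and then send messages to any of its neighbors. A *message* is one use of one edge in one direction, and its content is unrestricted. A node's decisions are measurable functions of the seed and of what it has seen. An algorithm must work for all block sizes and stop within $Q$ slots, where $Q$ is arbitrary but independent of the block sizes.

Let $x_*$ be the minimizer. An algorithm is *$\varepsilon$-accurate* if on every instance, with probability at least $3/4$, the holders of each block output a common value $\hat x^\ell$ and

$$
\tfrac12\|\hat x-x_*\|^2\le\varepsilon\,\big(f(0)-f(x_*)\big).\tag{1}
$$

The function $f$ is $1$-strongly convex and $\kappa$-smooth. Hence (1) follows from relative accuracy $\varepsilon$ in function value, and it implies relative accuracy $\kappa\varepsilon$.

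**Demands.** The *coupling* and the *demand* of $S\subseteq\mathcal V$ are

$$
\omega(S)=\max_\ell\min\{w_\ell(S),\,w_\ell(\mathcal V\setminus S)\},\qquad
\varphi(S)=\begin{cases}1+\sqrt{\omega(S)},&\omega(S)>0,\\0,&\omega(S)=0.\end{cases}
$$

A vector $b\in\mathbb R_+^{\mathcal E}$ is a *cut cover* if $b(\partial S)\ge\varphi(S)$ for all $S$.

### 2.2 Example

Let a server be joined to $g\ge2$ gateways, and each gateway to $s$ devices. The devices hold one common block. A device link has demand of order $1+\sqrt{\kappa/(gs)}$, and a gateway link has demand of order $1+\sqrt{\kappa/g}$.

Suppose that $\kappa\ge gs$. An incremental method that samples devices meets the first demand but exceeds the second by a factor $\sqrt s$. A method that samples whole groups meets the second and exceeds the first by the same factor. The method of Section 3 meets both within a constant factor.

### 2.3 The cut-set theorem

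**Theorem 1.** *In the setting of Section 2.1, the following holds for every network and every assignment of blocks.*

*(a) Let $b$ be a cut cover and $0<\varepsilon\le1/2$. There is an $\varepsilon$-accurate algorithm that, on every instance, sends in expectation at most*

$$
C\,b_e\ln^2m\,\ln\tfrac1\varepsilon
$$

*messages over each edge $e$. Node $i$ computes in expectation at most $C(1+\sqrt{\bar w_i})\ln\frac1\varepsilon$ gradients.*

*(b) Let $0<\varepsilon\le(3m)^{-12}$. Suppose that an $\varepsilon$-accurate algorithm sends in expectation at most $N_e$ messages over each edge $e$, on every instance. Then the numbers $16N_e\ln(3m)/\ln\frac1\varepsilon$ form a cut cover.*

The proof consists of Lemmas 4–8 below. They also determine the total cost of communication. For an edge $e$ of a tree, let $S_e\subseteq\mathcal V$ be the set of nodes on one side of $e$.

**Corollary 2.** *Let a message over $e$ cost $c_e>0$, and let $\Gamma$ be the minimum of $\sum_ec_eb_e$ over cut covers. Let $\mathrm{Cost}(\varepsilon)$ be the infimum, over $\varepsilon$-accurate algorithms, of the worst-case expected total cost. For $\varepsilon\le(3m)^{-12}$,*

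$$
\frac{\Gamma}{C\ln m}\le\frac{\mathrm{Cost}(\varepsilon)}{\ln(1/\varepsilon)}\le C\,\Gamma\ln^2m.
$$

*Moreover, with the minimum taken over spanning trees of $\mathcal G$,*

$$
\Gamma\le\min_T\sum_{e\in T}c_e\,\varphi(S_e)\le C\,\Gamma\ln m\,\ln\ln(3m).\tag{2}
$$

**Remark 3.** Optimality refers to the number of messages. Our method is sequential, and we do not claim that it minimizes latency or bits. Each message contains one vector for every block that is split by the corresponding edge of an auxiliary tree. With one common block, a message is therefore a single vector.

The gradient count is also of the expected order. If all other $h_j$ vanish, node $i$ faces a problem with condition number $1+\bar w_i$. For $\bar w_i\ge1$, the count in (a) matches the classical bound for that problem (Nesterov, 2004).

## 3 A token method on a tree

### 3.1 The proposed method

An *embedded tree* $T$ is a tree whose vertex set contains $\mathcal V$. Each vertex is hosted by a network node, with vertex $i$ hosted by node $i$. Each tree edge is routed along a path of $\mathcal G$ between the hosts of its ends. In this section we count messages on tree edges.

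Write $\varphi_e=\varphi(S_e)$, and fix numbers $\alpha_e>0$ such that

$$
\sum_{e\in P}\alpha_e\le\tfrac12\quad\text{for every path }P\text{ of }T.\tag{3}
$$

If $\varphi_e=0$, no block is held on both sides of $e$. We then delete $e$ and solve the two problems separately. So we may assume that all $\varphi_e\ge1$.

Let $T^\ell$ be the smallest subtree that contains $\mathcal V^\ell$. Root it at a weighted centroid $r_\ell$, that is, a vertex whose removal leaves components of $w_\ell$-weight at most $w_\ell(\mathcal V)/2$. For an edge $e$ of $T^\ell$, let $B_e^\ell$ be the set of holders that $e$ separates from $r_\ell$. The choice of root gives

$$
w_\ell(B^\ell_e)\le\omega(S_e)\le\varphi_e^2.\tag{4}
$$

A single token walks on $T$. When it is at $v$, an edge of $T^\ell$ is *open for $\ell$* if it lies on the path from $r_\ell$ to $v$. The *mass* of block $\ell$ is

$$
M^\ell(v)=1-\sum_{e\text{ open for }\ell}\alpha_e\ \ge\tfrac12.
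$$

The state of the method has three parts.

- Block $\ell$ has a current value $x^\ell$, kept at the vertex of $T^\ell$ nearest to the token.
- Each edge $e$ of $T^\ell$ has a control variate $y_e^\ell$ and, while open, a deposit $p_e^\ell$. Both ends of the edge store them.
- Each node $i$ has a point $\xi_i$ and the gradient $g_i=\nabla h_i(\xi_i)$. We set $g_v^\ell=0$ for $v\notin\mathcal V^\ell$.

The method runs in epochs. An epoch starts from saved values $\bar x^\ell$, kept at $r_\ell$, and saved points $\bar\xi_i$ with their gradients. Initially $\bar x=0$ and $\bar\xi_i=0$.

**Start of an epoch.** Place the token at a fixed vertex $o$. Set $\xi_i=\bar\xi_i$, $x^\ell=\bar x^\ell$ and $y_e^\ell=\sum_{i\in B^\ell_e}g_i^\ell$. On open edges set $p^\ell_e=\bar x^\ell$.

This takes one *sweep*, with one message in each direction on each edge. A vertex sends to a neighbor after hearing from all its other neighbors. Within $T^\ell$, messages directed away from $r_\ell$ carry $\bar x^\ell$, and the others carry partial sums of gradients.

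**The walk.** The token moves in a virtual continuous time. While it is at $v$, it crosses each incident edge $e$ at rate $\lambda_e=\varphi_e/\alpha_e$. If $v$ is a node that holds a block, gradient steps occur at rate $\nu_v=1+\sqrt{2\bar w_v}$. The state changes by the following rules, in which the right-hand sides use the values before the event.

1. *Waiting.* For every $\ell$ with $v\in T^\ell$,
$$
M^\ell(v)\,\dot x^\ell=-g_v^\ell-\sum_{e\text{ child edge of }v\text{ in }T^\ell}y_e^\ell+
\begin{cases}y^\ell_{e'},&e'\text{ is the parent edge of }v\text{ in }T^\ell,\\-x^\ell,&v=r_\ell.\end{cases}
$$
This linear equation is solved in closed form.

2. *Crossing an edge $e$ of $T^\ell$ away from $r_\ell$.* Set $p_e^\ell\leftarrow x^\ell$.

3. *Crossing an edge $e$ of $T^\ell$ from $v$ toward $r_\ell$.* Set
$$
y_e^\ell\leftarrow y_e^\ell+\frac{\varphi_e}2\,(p_e^\ell-x^\ell),\qquad
x^\ell\leftarrow\frac{M^\ell(v)\,x^\ell+\alpha_e\,p_e^\ell}{M^\ell(v)+\alpha_e}.
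$$

4. *Gradient step at node $i$.* Compute
$$
\xi^+=\frac{\nu_i\,\xi_i+x^{[\mathcal N_i]}}{\nu_i+1},\qquad g^+=\nabla h_i(\xi^+).
$$
For $\ell\in\mathcal N_i$, set $x^\ell\leftarrow x^\ell-(g^+-g_i)^\ell/(\nu_iM^\ell(i))$. Then replace $(\xi_i,g_i)$ by $(\xi^+,g^+)$.

A crossing of $e$ is one message, which contains $x^\ell$ for the blocks with $e\in T^\ell$. Informally, a block leaves a share $\alpha_e$ of its mass on an edge when it descends and collects it on return. The averaging in rule 3 pays for the correction of that edge's control variate.

**End of an epoch.** The *local time* of a vertex is the time that the token has spent there during the epoch. Draw $\sigma$ uniformly from $[0,16]$, independently of the walk. When the local time of $v$ reaches $\sigma$, it saves its current $\xi_v$ and $g_v$, if it has them, and the values $x^\ell$ with $r_\ell=v$. If this never happens, it keeps its old saved values.

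The epoch ends when the local time of $o$ reaches $32$. After the last epoch, one more sweep delivers $\bar x$ to the holders. The whole schedule is independent of the functions, so it can be drawn from the shared seed.

### 3.2 Convergence of the method

Let $g_{i*}=\nabla h_i(x_*^{[\mathcal N_i]})$, and introduce the errors

$$
z^\ell=x^\ell-x_*^\ell,\qquad \pi_e^\ell=p_e^\ell-x_*^\ell,\qquad \gamma_i=g_i-g_{i*},\qquad
\zeta_e^\ell=\frac1{\varphi_e}\Big(y_e^\ell-\sum_{i\in B_e^\ell}g_{i*}^\ell\Big).
$$

Define

$$
D_i(\xi)=h_i(\xi)-h_i(x_*^{[\mathcal N_i]})-\langle g_{i*},\xi-x_*^{[\mathcal N_i]}\rangle,\qquad
\|g\|_i^2=\sum_{\ell\in\mathcal N_i}\frac{\|g^\ell\|^2}{w_{i\ell}}.
$$

For vertices without a function, put $D_v=0$. The standard inequality for smooth convex functions (Nesterov, 2004, Theorem 2.1.5) reads

$$
D_i(\xi)\ge D_i(\xi')+\langle\nabla D_i(\xi'),\xi-\xi'\rangle+\tfrac12\|\nabla D_i(\xi)-\nabla D_i(\xi')\|_i^2.\tag{5}
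$$

In particular, $\frac12\|\gamma_i\|_i^2\le D_i(\xi_i)$.

With the token at $v$, define the potential

$$
\Phi=\sum_\ell\Psi^\ell+\sum_i\Big(1+\frac1{\nu_i}\Big)D_i(\xi_i),
$$

$$
\Psi^\ell=\frac{M^\ell(v)}2\|z^\ell\|^2+\sum_{e\text{ open for }\ell}\alpha_e\Big(\frac12\|\pi_e^\ell\|^2+\langle\pi_e^\ell,\zeta_e^\ell\rangle\Big)+\sum_{e\in T^\ell}\alpha_e\|\zeta_e^\ell\|^2.
$$

Completing squares shows that $\Phi\ge0$. The *drift* of a function of the state is its time derivative under rule 1, plus the sum over possible events of the rate times the resulting change. Put

$$
R_v=D_v(\xi_v)+\tfrac12\sum_{\ell:\,r_\ell=v}\|z^\ell\|^2.
$$

**Lemma 4.** *While the token is at $v$, the drift of $\Phi$ is at most $-R_v$.*

*Proof.* We first consider rules 1–3. They do not affect $\Psi^\ell$ if $v\notin T^\ell$. Fix $\ell$ with $v\in T^\ell$, omit the superscript, and write $M=M^\ell(v)$.

The right-hand side of rule 1 vanishes when all errors are zero. At the root this is the condition $\nabla f(x_*)=0$, and elsewhere it follows from the definition of $B_e$. Therefore waiting contributes

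$$
-\langle z,\gamma_v\rangle-\sum_{e\text{ child edge}}\varphi_e\langle z,\zeta_e\rangle+
\begin{cases}\varphi_{e'}\langle z,\zeta_{e'}\rangle,&v\ne r_\ell,\\-\|z\|^2,&v=r_\ell.\end{cases}\tag{6}
$$

Crossing a child edge $e$ lowers $M$ by $\alpha_e$ and opens $e$ with $\pi_e=z$. This changes $\Psi$ by $\alpha_e\langle z,\zeta_e\rangle$. Multiplied by the rate $\varphi_e/\alpha_e$, the change cancels the term of $e$ in (6).

Crossing the parent edge $e'$ merges $z$ with $\pi=\pi_{e'}$ and adds $\frac12(\pi-z)$ to $\zeta=\zeta_{e'}$. With $\alpha=\alpha_{e'}$, the change of $\Psi$ is

$$
-\frac{M\alpha}{2(M+\alpha)}\|\pi-z\|^2-\alpha\langle\pi,\zeta\rangle+\alpha\langle\zeta,\pi-z\rangle+\frac\alpha4\|\pi-z\|^2\ \le\ -\alpha\langle z,\zeta\rangle,
$$

because $M\ge\frac12\ge\alpha$. Multiplied by the rate, this cancels the term of $e'$ in (6). Crossing an edge outside $T^\ell$ does not change $\Psi$.

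Summing over blocks, rules 1–3 contribute at most

$$
-\sum_{\ell:\,v\in\mathcal V^\ell}\langle z^\ell,\gamma_v^\ell\rangle-\sum_{\ell:\,r_\ell=v}\|z^\ell\|^2.\tag{7}
$$

This proves the lemma if $v$ holds no block.

Otherwise let $v=i$. Write $z=z^{[\mathcal N_i]}$, $\nu=\nu_i$, $\delta=g^+-g_i$, $D=D_i(\xi_i)$ and $D^+=D_i(\xi^+)$. Rule 4 contributes

$$
-\langle z,\delta\rangle+\sum_{\ell\in\mathcal N_i}\frac{\|\delta^\ell\|^2}{2\nu M^\ell(i)}+(\nu+1)(D^+-D)
\ \le\ -\langle z,\delta\rangle+\frac\nu2\|\delta\|_i^2+(\nu+1)(D^+-D),\tag{8}
$$

since $M^\ell(i)\ge\frac12$ and $\nu^2\ge2w_{i\ell}$.

We have $z=(\xi^+-x_*^{[\mathcal N_i]})+\nu(\xi^+-\xi_i)$ and $\gamma_i+\delta=\nabla D_i(\xi^+)$. Convexity and (5) give

$$
\langle z,\gamma_i+\delta\rangle\ge D^++\nu\Big(D^+-D+\tfrac12\|\delta\|_i^2\Big).
$$

Hence the sum of (7) and (8) is at most $-D-\sum_{\ell:\,r_\ell=v}\|z^\ell\|^2\le-R_v$. ∎

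The next lemma is the usual branching description of the local times of a random walk on a tree.

**Lemma 5.** *Let $t_v$ be the local time of $v$ at the end of an epoch. Then $\mathbb E\,t_v=32$ and $\Pr[t_v\le16]\le1/8$. In expectation, edge $e$ is crossed $64\lambda_e$ times, and node $i$ makes at most $32\nu_i$ gradient steps.*

*Proof.* The walk is finite and irreducible, so the epoch ends almost surely. Generate it by independent Poisson clocks, one for each directed edge, each running in the local time of its tail.

Let $e=uv$, with $u$ nearer to $o$. The number $n_e$ of crossings from $u$ to $v$ is the number of rings of the clock $u\to v$ in $[0,t_u]$. The walk ends at $o$, so it returns over $e$ exactly $n_e$ times, and its last exit from $v$ is such a return. Thus $t_v$ is the time of the $n_e$-th ring of the clock $v\to u$, with $t_v=0$ if $n_e=0$.

By induction, $t_u$ depends only on the clocks between $o$ and $u$. Given $t_u$, therefore, $n_e$ is Poisson with mean $\lambda_et_u$, and $t_v$ is a sum of $n_e$ independent exponential variables of rate $\lambda_e$. It follows that

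$$
\mathbb E[t_v\mid t_u]=t_u,\qquad\operatorname{Var}[t_v\mid t_u]=2t_u/\lambda_e.
$$

Since $t_o=32$ and $1/\lambda_e\le\alpha_e$, condition (3) yields $\mathbb E\,t_v=32$ and $\operatorname{Var}t_v\le32$. Chebyshev's inequality gives the probability bound. Edge $e$ is crossed $2n_e$ times, and the gradient clocks are independent of the walk, which gives the two expected counts. ∎

**Lemma 6.** *Under condition (3), after $K\ge1$ epochs,*

$$
\mathbb E\,\tfrac12\|\bar x-x_*\|^2\le2^{-K}\big(f(0)-f(x_*)\big).
$$

*In expectation, tree edge $e$ carries at most $66K\varphi_e/\alpha_e$ messages, and node $i$ computes at most $1+32K\nu_i$ gradients.*

*Proof.* Let $\bar R=\frac12\|\bar x-x_*\|^2+\sum_iD_i(\bar\xi_i)$. Since $\nabla f(x_*)=0$, its initial value is $f(0)-f(x_*)$. We condition on the start of an epoch and show that $\bar R$ halves in expectation.

At the start, Cauchy–Schwarz and (4) give $\|\zeta_e^\ell\|^2\le\sum_{i\in B_e^\ell}\|\gamma_i^\ell\|^2/w_{i\ell}$. The edges $e$ with $i\in B_e^\ell$ form a path, so by (3),

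$$
\sum_\ell\sum_{e\in T^\ell}\alpha_e\|\zeta_e^\ell\|^2\le\tfrac12\sum_i\|\gamma_i\|_i^2\le\sum_iD_i(\bar\xi_i).
$$

Also $\pi_e^\ell=z^\ell$ on open edges. Using $\langle\pi,\zeta\rangle\le\frac12\|\pi\|^2+\frac12\|\zeta\|^2$ and $\nu_i\ge1$, we find that the initial potential satisfies

$$
\Phi_0\le\tfrac34\|\bar x-x_*\|^2+\tfrac72\sum_iD_i(\bar\xi_i)\le\tfrac72\bar R.
$$

For the analysis, let the walk continue forever, and let $v(t)$ be its position. Waiting times are exponential, and the state grows at most linearly while waiting. So the expected change of $\Phi$ from one event to the next equals the expected integral of its drift. Summing over events and using Lemma 4 and $\Phi\ge0$, we obtain

$$
\mathbb E\int_0^\infty R_{v(t)}\,dt\le\Phi_0.
$$

Now average over $\sigma$. The vertices that save new values contribute at most $\Phi_0/16$ to the new $\bar R$ in expectation. By Lemma 5, each vertex keeps its old values with probability at most $1/8$. The expected new value is thus at most $(\frac7{32}+\frac18)\bar R\le\frac12\bar R$.

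The counts follow from Lemma 5. The $K+1$ sweeps add $2K+2\le2K\lambda_e$ messages, because $\lambda_e\ge2$. ∎

If the network is itself a tree of diameter $\Delta$, we may take $T=\mathcal G$ and $\alpha_e=1/(2\Delta)$. The factor $\ln^2m$ in Theorem 1(a) is then replaced by $\Delta$. This covers the example of Section 2.2.

## 4 Arbitrary networks

The first lemma embeds a shallow tree within given budgets. It is proved in Appendix A.

**Lemma 7.** *For every cut cover $b$, there is a random embedded tree of diameter $O(\ln m)$ such that, for every $e\in\mathcal E$,*

$$
\mathbb E\sum_{\text{tree edges }a\text{ routed through }e}\varphi_a\ \le\ C\,b_e\ln m.
$$

The second lemma gives one instance that is hard for many cuts at once. It is proved in Appendix B.

**Lemma 8.** *Let $\varepsilon\le(3m)^{-12}$, and let $\mathcal S$ be a family of at most $m^2/2$ sets with positive demand. For every $\varepsilon$-accurate algorithm there is an instance on which the following holds with probability at least $1/2$. For all $S\in\mathcal S$, the number $N_S$ of messages sent over $\partial S$ satisfies*

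$$
N_S\ge\max\Big\{\frac{\sqrt{\omega(S)}}6,\ \frac{\varphi(S)}{8\ln(3m)}\Big\}\ln\frac1\varepsilon.
$$

*Proof of Theorem 1.* For (a), draw the tree of Lemma 7, and take all $\alpha_e$ equal and of order $1/\ln m$. Run $K=\lceil\log_2(8/\varepsilon)\rceil$ epochs, forwarding each message along its route. Lemmas 6 and 7 give the stated counts. By Markov's inequality, (1) fails with probability at most $1/8$.

The schedule is almost surely finite, and its law does not depend on the instance or the block sizes. Stopping after a large enough number $Q$ of slots therefore adds at most $1/8$ to the failure probability.

For (b), apply Lemma 8 to each set of positive demand separately and take expectations. ∎

*Proof of Corollary 2.* The upper bound on the cost is Theorem 1(a). By linear programming duality,

$$
\Gamma=\max\Big\{\sum_S\beta_S\,\varphi(S):\ \beta\ge0,\ \sum_{S:\,e\in\partial S}\beta_S\le c_e\text{ for all }e\Big\},
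$$

where $S$ ranges over sets with positive demand. A basic optimal solution is supported on at most $|\mathcal E|\le m^2/2$ sets. The cost of any run is at least $\sum_S\beta_SN_S$. Lemma 8, applied to the support, gives the lower bound.

For the left inequality in (2), fix a spanning tree $T$, and put $b_e=\varphi(S_e)$ on $T$ and $b_e=0$ elsewhere. Let block $\ell$ attain $\omega(S)>0$. Passing to the complement if necessary, assume $r_\ell\notin S$. Every holder in $S$ lies in $B_e^\ell$ for some $e\in T^\ell\cap\partial S$. By (4), $\omega(S)\le\sum_{e\in T^\ell\cap\partial S}\omega(S_e)$. Since $1+\sqrt t$ is increasing and subadditive, $b$ is a cut cover.

For the right inequality we use the theorem of Abraham and Neiman (2019). It gives a random spanning tree whose distances, for edge lengths $c$, satisfy $\mathbb E\,d_T(u,v)\le Cc_{uv}\ln m\ln\ln(3m)$ for every edge $uv$. For an optimal cut cover $b$,

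$$
\sum_{e\in T}c_e\varphi(S_e)\le\sum_{e\in T}c_e\,b(\partial S_e)=\sum_{uv\in\mathcal E}b_{uv}\,d_T(u,v).
$$

Taking expectations completes the proof. ∎

## 5 Illustrative examples: cycle of cliques and grids

In this section all messages have unit cost, all counts are expectations, and $\varepsilon\le(3m)^{-12}$.

We begin with the network of Chezhegov et al. (2022). It has $n\ge3$ cliques of size $k\ge2$, and one representative of each clique lies on a ring. Block $\ell$ is held by clique $\ell$ and the two adjacent representatives.

Their matrix has condition number $\Theta(k)$. This gives $O(\sqrt{k\kappa}\ln\frac1\varepsilon)$ rounds, each of which uses $\Theta(nk^2)$ edges. Adding a block held by all nodes brings back the Laplacian of the whole graph, whose condition number is $\Theta(n^2k^2)$.

**Corollary 9.** *On the cycle of cliques, with or without an additional block held by all nodes,*

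$$
\mathrm{Cost}(\varepsilon)=\tilde\Theta\big((nk+n\sqrt{k\kappa})\ln\tfrac1\varepsilon\big).
$$

*This is attained with at most five blocks per message. Without the additional block, each ring edge is used $O((1+\sqrt{\kappa/k})\ln^2n\,\ln\frac1\varepsilon)$ times.*

*Proof.* Each edge lies in two singleton cuts, so

$$
\Gamma\ge\tfrac12\sum_i\varphi(\{i\})=\tfrac{nk}2\Big(1+\sqrt{\tfrac{\kappa-1}{k+2}}\Big).
$$

Corollary 2 gives the lower bound.

For the upper bound, attach the nodes of each clique to a vertex hosted by its representative. Above these vertices build a balanced binary tree of arcs of consecutive cliques. Host each arc at its first representative, and route its tree edge inside the parent arc. Each ring edge then lies on at most one route per level. Take $\alpha_e=1/8$ on the leaf edges and $\alpha_e=1/(8\lceil\log_2n\rceil)$ on the others.

An arc splits at most four of the original blocks, each with at most two holders on the minority side. Its demand is therefore $O(1+\sqrt{\kappa/k})$, or $O(\sqrt\kappa)$ if the additional block is present. Lemma 6 gives all the claims. ∎

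So for the original blocks, the bound on ring traffic decreases as the cliques grow. The next example has no partitioned structure at all.

**Corollary 10.** *Let all $m$ nodes hold one common block.*

*(a) On the square grid, $O((1+\sqrt{\kappa/m})\ln^2m\,\ln\frac1\varepsilon)$ vectors per edge suffice, and $\mathrm{Cost}(\varepsilon)=\tilde\Theta((m+\sqrt{m\kappa})\ln\frac1\varepsilon)$.*

*(b) On the cubic grid whose side is a power of two, $\mathrm{Cost}(\varepsilon)=\Theta(\sqrt{m\kappa}\ln\frac1\varepsilon)$ for $\kappa\ge m$.*

*Proof.* Both lower bounds follow from Lemma 8 applied to the singletons.

On the square grid, $|\partial S|\ge\sqrt{|S|}$ whenever $|S|\le m/2$ (Bollobás and Leader, 1991). Hence $b_e=1+\sqrt{\kappa/m}$ is a cut cover, and Theorem 1(a) applies.

On the cubic grid, use the tree of dyadic cubes, each hosted at its lowest corner. Level $j$ has $m8^{-j}$ cubes. Each has demand at most $1+\sqrt{\kappa8^j/m}$ and a route of length at most $3\cdot2^j$ to its parent. The weights $\alpha_e=1/(8(j+1)^2)$ satisfy (3). By Lemma 6, the cost per epoch is

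$$
O\Big(\sum_{j\ge0}(j+1)^2\big(m4^{-j}+\sqrt{m\kappa}\,2^{-j/2}\big)\Big)=O(m+\sqrt{m\kappa}).\qquad∎
$$

The singleton lower bound holds on every network. Up to logarithms, the square grid is therefore as cheap as the complete graph.

The table compares upper bounds on the square grid for $\kappa\ge m$, with logarithms omitted. The third row combines Katyusha (Allen-Zhu, 2018), using batches of $\sqrt m$ nodes, with a shortest tree through each batch.

| Method | Total messages |
|---|---|
| Accelerated gossip (Scaman et al., 2017; Kovalev et al., 2020) | $m^{3/2}\sqrt\kappa$ |
| Accelerated gradient descent over a spanning tree | $m\sqrt\kappa$ |
| Mini-batch variance reduction with routing | $m^{3/4}\sqrt\kappa$ |
| Corollary 10, which is optimal | $m^{1/2}\sqrt\kappa$ |

In this regime the token, using one link at a time, finishes in $\tilde O(\sqrt{m\kappa}\ln\frac1\varepsilon)$ slots in expectation. Up to logarithms, this equals the round bound of accelerated gossip with all links active.

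## 6 Conclusion

For smooth strongly convex partitioned problems on a known network, cuts determine how often the links must be used by randomized first-order algorithms. The characterization holds up to powers of $\ln m$, in high dimension and at polynomially small accuracy. A single random walk on a shallow tree meets all the cut bounds at once. We leave open the exact logarithmic factors, the optimal number of bits for general assignments of blocks, and the trade-off between messages and latency.

## Appendix A. Proof of Lemma 7

We follow the minimax argument of Räcke (2008) and keep track of the depth. It rests on the following result of Fakcharoenphol et al. (2004).

*Let $d$ be a metric on at most $m$ points, whose positive distances differ by a factor of at most $A$. There are $J=O(\ln(2A))$, scales $\rho_j=2^j\rho_0$, and random nested partitions $\mathcal P_0,\dots,\mathcal P_J$, running from the singletons to the whole set, with two properties. The sets of $\mathcal P_j$ have diameter at most $\rho_j$, and for all $u,v$,*

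$$
\sum_j\rho_j\Pr[\mathcal P_j\text{ separates }u,v]\le C\,d(u,v)\ln m.\tag{9}
$$

If no demand is positive, any star on $\mathcal V$ proves the lemma. Otherwise let $\varphi_{\min}$ and $\varphi_{\max}$ be the extreme positive demands. Positive couplings lie between $(\kappa-1)/m$ and $(\kappa-1)/2$, so $\varphi_{\max}\le\sqrt m\,\varphi_{\min}$.

Delete the edges with $b_e<\varphi_{\min}/m^2$, and put $b'_e=\min\{b_e,\varphi_{\max}\}$ on the others. The deleted budgets sum to at most $\varphi_{\min}/2$. Hence $b'(\partial S)\ge\varphi(S)/2$ for all $S$.

In particular, every component of the remaining graph has zero demand. We can build one tree per component and join these trees to a new vertex by edges of zero demand. So assume that the remaining graph is connected.

Let $\mathrm{load}_e$ denote the sum inside the expectation in Lemma 7. Fix a probability vector $\beta$ on the remaining edges, and give them lengths $c_e=(\beta_e+m^{-2})/b'_e$. Then $\sum_ec_eb'_e\le2$, and the shortest-path metric has $A\le m^{O(1)}$.

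Take the partitions above, so that $J=O(\ln m)$. Form the tree with vertices $(j,S)$, $S\in\mathcal P_j$, joining consecutive levels by inclusion and identifying $(0,\{i\})$ with $i$. Host $(j,S)$ at any node of $S$, and route the edges along shortest paths. The edge from $(j,S)$ to its parent has demand $\varphi(S)$ and a route of length at most $2\rho_j$. Therefore

$$
\sum_e\beta_e\frac{\mathrm{load}_e}{b'_e}\le\sum_ec_e\,\mathrm{load}_e
\le\sum_{j<J}2\rho_j\sum_{S\in\mathcal P_j}2b'(\partial S)
=8\sum_{uv}b'_{uv}\sum_{j<J}\rho_j\,\mathbf 1[\mathcal P_j\text{ separates }u,v].
$$

By (9), the expectation of the right-hand side is $O(\ln m)$. So for every $\beta$, some embedded tree of depth $O(\ln m)$ makes the left-hand side $O(\ln m)$.

There are finitely many trees of this form. By the minimax theorem, some distribution on them has $\mathbb E\,\mathrm{load}_e\le Cb'_e\ln m$ for all remaining edges. The deleted edges carry no load. ∎

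## Appendix B. Proof of Lemma 8

**A chain for one cut.** Fix $S$ with $\omega=\omega(S)>0$, and let block $\ell$ attain this coupling. Define $\theta>0$ by $\cosh\theta=1+1/\omega$, and let $q=e^{-\theta}$. Let $Q$ be the number of slots of the algorithm, and choose $H>Q+2$ with $q^{2H}\le\frac12q^{2(Q+2)}$. Put

$$
s_j=q^{j-1}+q^{2H-j},\qquad\beta=\sum_{j=1}^Hs_j\le\frac1{1-q}.
$$

Let $u_1,\dots,u_H$ be a uniformly random orthonormal system in $\mathbb R^d$, and let $a_j=(u_j-u_{j+1})/\sqrt2$ for $j<H$. For $\delta>0$, let $K_1$ be the set of $x$ with $\|x\|\le2\beta$ and $|\langle a_j,x\rangle|\le\delta$ for all odd $j$. Define $K_2$ in the same way with even $j$. The functions

$$
F_1(x)=\tfrac\omega2\operatorname{dist}^2(x,K_1)-\beta\langle u_1,x\rangle,\qquad
F_2(x)=\tfrac\omega2\operatorname{dist}^2(x,K_2)
$$

are convex and $\omega$-smooth.

Give each holder $i\in S$ the function $h_i=w_{i\ell}F_1(x^\ell)/w_\ell(S)$, and each holder $i\notin S$ the function $h_i=w_{i\ell}F_2(x^\ell)/w_\ell(\mathcal V\setminus S)$. All other $h_i$ are zero. Both denominators are at least $\omega$, so this is an admissible instance. Its objective in block $\ell$ is $F=\frac12\|x\|^2+F_1+F_2$.

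**The minimizer.** Since $F(0)=0$, the minimizer $x_*$ has norm at most $2\beta$. The vectors $a_j$ of one parity are orthonormal, and projection onto their slabs does not increase the norm. So on this ball,

$$
F(x)=\tfrac12\|x\|^2-\beta\langle u_1,x\rangle+\tfrac\omega2\sum_{j<H}\big(|\langle a_j,x\rangle|-\delta\big)_+^2.
$$

Thus $x_*=\sum_js_j(\delta)u_j$, with coefficients that depend neither on $d$ nor on the $u_j$. As $\delta\to0$, these coefficients converge to the minimizer of

$$
\tfrac12\sum_jx_j^2-\beta x_1+\tfrac\omega4\sum_{j<H}(x_j-x_{j+1})^2.
$$

That minimizer is $(s_j)$. Indeed, the optimality equations for $j\ge2$ follow from $q+1/q=2+2/\omega$ and $s_{H+1}=s_H$. The sum of all the equations is $\sum_js_j=\beta$, so the first equation holds too.

The limiting initial gap is $\beta s_1/2\le1/(1-q)$. For $t\le Q+2$,

$$
\tfrac12\sum_{j=t+1}^Hs_j^2\ge\frac{q^{2t}-q^{2H}}{2(1-q^2)}\ge\frac{q^{2t}}{8(1-q)}.
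$$

Write $G=F(0)-F(x_*)$ and $x_{>t}=\sum_{j>t}s_j(\delta)u_j$. We can fix $\delta>0$, independently of $d$, so that

$$
\tfrac12\|x_{>t}\|^2\ge q^{2t}G/10\qquad\text{for all }t\le Q+2.\tag{10}
$$

**Truncated runs.** Fix a set $\Pi$ of slots. Consider a slot that is preceded by $r$ slots of $\Pi$. Of the two numbers $r+1$ and $r+2$, call the even one the *level* of $S$ and the odd one the level of $\mathcal V\setminus S$. The *$\Pi$-run* of the algorithm differs from the real run in two ways.

- Messages across the cut are dropped in slots outside $\Pi$.
- A side at level $k$ receives oracle answers computed without the constraints $j>k$ in its set $K_1$ or $K_2$.

By parity, the retained constraints have $j<k$ and involve only $u_1,\dots,u_k$. After a slot of $\Pi$, each new level is at least both old levels. By induction, everything seen by a side at level $k$ is a function of the seed and of $u_1,\dots,u_k$.

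Consider a query at level $k$, and let $p$ be its projection onto the truncated set. Then $\|p\|\le2\beta$, and $p$ is determined by the seed and $u_1,\dots,u_k$. Given these, each omitted $a_j$ is uniform on the unit sphere of a subspace of dimension $d-k$. Hence

$$
\Pr\big[\,|\langle a_j,p\rangle|>\delta\,\big]\le\frac{4\beta^2}{\delta^2(d-H)}.
$$

If $p$ violates no omitted constraint, it is also the projection onto the full set. The value and gradient returned are then the true ones.

Let $t=|\Pi|+2$, and let $\hat x$ be the output of a fixed holder in the $\Pi$-run. The vector $v=\hat x-(x_*-x_{>t})$ is determined by the seed and $u_1,\dots,u_t$. By the same second-moment bound, $|\langle v,x_{>t}\rangle|\le\frac12\|v\|\|x_{>t}\|$ except with probability at most $4/(d-H)$. In that case,

$$
\|\hat x-x_*\|^2=\|v-x_{>t}\|^2\ge\tfrac34\|x_{>t}\|^2.\tag{11}
$$

There are $2^Q$ sets $\Pi$ and at most $mQ$ queries per run. So with probability tending to one as $d\to\infty$, every $\Pi$-run receives only true answers and satisfies (11).

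On this event, take $\Pi$ to be the set of slots in which the real run sends a message across the cut. By induction over slots, the real run coincides with this $\Pi$-run. Since $|\Pi|\le N_S$, inequalities (10) and (11) give

$$
\tfrac12\|\hat x-x_*\|^2\ge q^{2N_S+4}\,G/14.\tag{12}
$$

**Several cuts.** Build an independent chain for every $S\in\mathcal S$, on its own $d$ coordinates of the relevant block, and add the resulting local functions. The coordinates are disjoint, so the instance is admissible.

Replacing a chain's functions by $\tau^2F_j(\cdot/\tau)$ preserves their smoothness and multiplies $G$ by $\tau^2$. We may therefore assume that each chain has $G=1$, so that $f(0)-f(x_*)=|\mathcal S|$.

When we analyze one chain, the other chains can be treated as part of the seed. For large $d$, inequality (12) thus holds for all chains with probability at least $3/4$. With probability at least $1/2$, the algorithm also achieves (1). By averaging, this remains true for some fixed choice of the orthonormal systems.

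On that event, $e^{-\theta(2N_S+4)}\le14|\mathcal S|\varepsilon$ for every $S\in\mathcal S$, with its own $\theta$. Since $\omega\ge1/m$, we have $e^\theta\le2+2/\omega\le3m$. Also $14|\mathcal S|\le(3m)^2$. Therefore

$$
2\theta N_S\ge\ln\tfrac1\varepsilon-6\ln(3m)\ge\tfrac12\ln\tfrac1\varepsilon,
\qquad\text{so}\qquad N_S\ge\frac{\ln(1/\varepsilon)}{4\theta}.
$$

Finally, $\cosh\theta\ge1+\theta^2/2$ gives $\theta\le\sqrt{2/\omega}$, which yields the first bound of the lemma. It also gives $\theta\,\varphi(S)\le\ln(3m)+\sqrt2\le2\ln(3m)$, which yields the second. ∎
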